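\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{\mathcal O}}

\title{A Short Complexity Proof for an OFF Newton-type Method\\ with Inexact Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zhu's theorem that the objective-function-free (OFF) regularized Newton and negative curvature method reaches an $(\eps,\sqrt{L_h\eps})$-second-order stationary point, up to constant factors, in $\mathcal O(\eps^{-3/2})$ iterations with inexact gradients and Hessians. Both kinds of step go downhill on the same quadratic, which carries half of the regularization used by the algorithm. One inequality therefore gives the decrease in both cases, and the remainder estimate behind it also certifies the returned point. The algorithm and its error tolerances are unchanged, and no constant is weakened. The $\Ot(\eps^{-7/4})$ operation bound and the $\Ot(\eps^{-7/2})$ finite-sum bound then follow from standard Krylov and sampling estimates.
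\end{abstract}

\section{Introduction}

This paper concerns the smooth, possibly nonconvex problem
\begin{equation}\label{eq:uc}
\min_{x\in\mathbb R^n} f(x)
\end{equation}
and the special case
\begin{equation}\label{eq:fs}
\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
when values of $f$ are unavailable and its first two derivatives are known only approximately. The goal is an $(\eps_g,\eps_h)$-second-order stationary point, meaning a point with $\|\nabla f(x)\|\le\eps_g$ and $\lambda_{\min}(\nabla^2f(x))\ge-\eps_h$. Vector norms are Euclidean and matrix norms are spectral. Throughout, $\eps_g=\eps$ and $\eps_h=\sqrt{L_h\eps}$, where $L_h>0$ is a Lipschitz constant of the Hessian.

With exact derivatives, $\mathcal O(\eps^{-3/2})$ iterations suffice for cubic regularization~\cite{NP06} and for the line-search Newton-CG (conjugate gradient) method~\cite{ROW20}. Ye's fixed-radius trust-region method has a particularly concise analysis, presented in~\cite[Section~2.5]{CLR18}, which assumes exact derivatives and a global solution of each subproblem. Methods that use inexact derivatives and no function values include the fixed-step Newton-CG method of~\cite{YXRWM23} and the randomized method of~\cite{LW23}. Zhu~\cite{Zhu25} introduced the OFF regularized Newton and negative curvature method (OFF-RN2CM), whose error tolerances are fixed in advance. Its $\mathcal O(\eps^{-3/2})$ iteration bound~\cite[Theorem~5]{Zhu25} is the main result from which the operation and sampling bounds of that paper are derived. The proof given there, the only one we know of, analyzes negative curvature steps, damped Newton steps and terminal Newton steps in three lemmas~\cite[Lemmas~3--5]{Zhu25}. Each has its own Taylor expansion and its own accounting of the derivative errors, and a fourth estimate treats the small-gradient exit.

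We replace these arguments by one. In units where $\eps=L_h=1$, let $g$ and $Q$ be the approximate derivatives at $x$. The algorithm solves linear systems with the matrix $Q+2I$, but we measure its progress by
\[
q(s)=g^\top s+\tfrac12s^\top(Q+I)s .
\]
A step $s$ of length $t$ changes $f$ by at most $q(s)+\frac t6(t-\frac43)(t-\frac32)$, whatever its direction. This inequality absorbs all the derivative errors. It remains to observe that $q(s)\le0$ for a negative curvature step and $q(s)\le-t$ for a damped Newton step. The first fact is the curvature test together with the sign rule. The second follows by evaluating an affine function at two points.

Several ingredients are borrowed. The alternative between fixed decrease and stationarity is the scheme of~\cite{CLR18,YXRWM23,Zhu25}, and Ye's analysis obtains an analogue of $q(s)\le0$ from the trust-region optimality conditions. The remainder estimate is the inexact form of~\cite[Lemma~1]{NP06}, written with a scalar majorant in the manner of Kantorovich; see~\cite{FS09}. The cubic above and its roots occur in Zhu's treatment of negative curvature steps. Our contribution is the use of $q$, which lets this cubic settle the Newton steps too. Table~\ref{tab:summary} lists the results. The first-order and local theorems of~\cite{Zhu25} concern other algorithms and are not considered here.

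\begin{table}[h]
\centering
\caption{Results for OFF-RN2CM. The last three hold with high probability.}\label{tab:summary}
\begin{tabular}{lclll}
\toprule
Result & Problem & Quantity & Bound & Counterpart in~\cite{Zhu25}\\
\midrule
Theorem~\ref{th:main} & \eqref{eq:uc} & iterations & $\mathcal O(\eps^{-3/2})$ & Theorem 5\\
Corollary~\ref{co:op} & \eqref{eq:uc} & operations & $\Ot(\eps^{-7/4})$ & Corollary 6\\
Theorem~\ref{th:fs} & \eqref{eq:fs} & iterations & $\mathcal O(\eps^{-3/2})$ & Theorem 7\\
Corollary~\ref{co:fs} & \eqref{eq:fs} & sample operations & $\Ot(\eps^{-7/2})$ & Corollary 8\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Organization.}
Section~\ref{sec:uc} recalls the method, proves the main theorem and counts operations. Section~\ref{sec:fs} derives the finite-sum results, and Section~\ref{sec:con} concludes.

\section{OFF regularized Newton and negative curvature method}

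\subsection{Smooth unconstrained optimization}\label{sec:uc}

We use the following hypotheses for Problem~\eqref{eq:uc}. They are implied by~\cite[Assumptions~8--10]{Zhu25}.

\begin{assumption}\label{as:f}
We have $f\in C^2(\mathbb R^n)$ and $f\ge f_*>-\infty$. The Hessian is $L_h$-Lipschitz on each segment $[x_k,x_k+s_k]$ traversed by the algorithm, including the last one.
\end{assumption}

\begin{assumption}\label{as:gq}
The vector $g_k$ and the symmetric matrix $Q_k$ satisfy
\[
\|g_k-\nabla f(x_k)\|\le\tfrac13\eps,\qquad \|Q_k-\nabla^2f(x_k)\|\le\tfrac1{18}\eps_h .
\]
\end{assumption}

\begin{assumption}\label{as:eig}
The unit vector $\hat p_k$ satisfies $\hat\lambda_k:=\hat p_k^\top Q_k\hat p_k\le\lambda_{\min}(Q_k)+\frac12\eps_h$.
\end{assumption}

We call iteration $k$ \emph{accurate} if Assumptions~\ref{as:gq} and~\ref{as:eig} hold at that iteration. Algorithm~\ref{alg} is~\cite[Algorithm~5]{Zhu25} with the curvature test written first, which does not change the iterates. For a parameter $\eta>0$, its step lengths are expressed through
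\[
\ell=\sqrt{\frac{\eps}{L_h}}=\frac{\eps}{\eps_h}=\frac{\eps_h}{L_h},
\qquad
\tau=\sqrt{\frac{2L_h}{3(L_h+\eta)}}<1 .
\]
We set $\operatorname{sign}(0)=1$.

\begin{algorithm}[h]
\caption{OFF-RN2CM~\cite{Zhu25}.}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$ and $L_h,\eps,\hat\mu,\eta>0$.
\For{$k=0,1,\dots$}
\State Obtain $g_k$, $Q_k$ and $(\hat\lambda_k,\hat p_k)$.
\If{$\hat\lambda_k<-\eps_h$}
\State $s_k=-\frac{17}{12}\ell\,\operatorname{sign}(g_k^\top\hat p_k)\,\hat p_k$. \Comment{negative curvature step}
\ElsIf{$\|g_k\|\le\eps$}
\State Set $s_k=0$ and \textbf{return} $x_{\rm out}=x_k$.
\Else
\State Run CG on $(Q_k+2\eps_hI)d=-g_k$ from $d=0$ until its iterate $d_k$ satisfies
\begin{equation}\label{eq:res}
\|(Q_k+2\eps_hI)d_k+g_k\|\le\hat\mu\eps_h\|d_k\|.
\end{equation}
\If{$\|d_k\|\le2\ell$}
\State Set $s_k=d_k$ and \textbf{return} $x_{\rm out}=x_k+s_k$.
\EndIf
\State $s_k=\tau\ell\,d_k/\|d_k\|$. \Comment{damped Newton step}
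\EndIf
\State $x_{k+1}=x_k+s_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The iteration bound needs only the basic properties of CG for a positive definite system $Hd=-g$~\cite[Section~5.1]{NW06}. It finds the solution in at most $n$ steps. When started at zero, each iterate $d$ minimizes $g^\top d+\frac12d^\top Hd$ over a linear subspace, so
\begin{equation}\label{eq:cg}
g^\top d+d^\top Hd=0 .
\end{equation}
Define
\[
c_{\rm nc}=\frac{17}{10368\sqrt{L_h}},\qquad
c_{\rm sol}=\frac23\sqrt{\frac{2}{3(L_h+\eta)}},\qquad
c=\min\{c_{\rm nc},c_{\rm sol}\}.
\]

\begin{lemma}\label{lem:step}
An accurate iteration $k$ is well defined. If $\nabla^2f$ is $L_h$-Lipschitz on $[x_k,x_k+s_k]$, the iteration either continues with $f(x_{k+1})\le f(x_k)-c\,\eps^{3/2}$ or returns a point with
\begin{equation}\label{eq:out}
\|\nabla f(x_{\rm out})\|\le\Big(\frac{58}9+2\hat\mu\Big)\eps,\qquad
\lambda_{\min}(\nabla^2f(x_{\rm out}))\ge-\frac{32}9\sqrt{L_h\eps}.
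\end{equation}
\end{lemma}

\begin{proof}
Replacing $f$ by $y\mapsto f(\ell y)/(\eps\ell)$ divides lengths by $\ell$, gradients by $\eps$ and Hessians by $\eps_h$. We may thus assume $\eps=\eps_h=L_h=\ell=1$, with $\tau$ and $\hat\mu$ unchanged. One unit of decrease corresponds to $\eps\ell=\eps^{3/2}/\sqrt{L_h}$ in the original problem. Drop the index $k$. If the curvature test $\hat\lambda<-1$ fails, Assumption~\ref{as:eig} gives
\begin{equation}\label{eq:Q}
Q\succeq-\tfrac32I .
\end{equation}
Hence CG is applied only to a positive definite matrix, and the iteration is well defined.

Let $t=\|s\|$ and $R(y)=f(x+y)-f(x)-g^\top y-\frac12y^\top Qy$. Then $R(0)=0$, $\|\nabla R(0)\|\le\frac13$, and $\|\nabla^2R(y)\|\le\frac1{18}+\|y\|$ on $[0,s]$. Integrating along this segment, we obtain, with $\omega(t)=\frac t3+\frac{t^2}{36}+\frac{t^3}6$,
\begin{equation}\label{eq:R}
\|\nabla^2R(s)\|\le\omega''(t),\qquad \|\nabla R(s)\|\le\omega'(t),\qquad |R(s)|\le\omega(t).
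\end{equation}

\emph{Decrease.} Put $q(y)=g^\top y+\frac12y^\top(Q+I)y$. By~\eqref{eq:R},
\begin{equation}\label{eq:key}
f(x+s)-f(x)\le q(s)+\omega(t)-\frac{t^2}2
=q(s)+\frac t6\Big(t-\frac43\Big)\Big(t-\frac32\Big).
\end{equation}
For a negative curvature step, both terms of $q(s)$ are nonpositive and $t=\frac{17}{12}$, so the right side is at most $-\frac{17}{10368}$.

A damped Newton step is $s=\alpha d$ with $\|d\|>2$ and $t=\tau<1$, so $0<\alpha<1$. The quotient $q(\beta d)/\beta=g^\top d+\frac\beta2d^\top(Q+I)d$ is affine in $\beta$. By~\eqref{eq:cg} and~\eqref{eq:Q}, this affine function equals $-d^\top(Q+2I)d\le-\frac12\|d\|^2$ at $\beta=0$ and $-\|d\|^2$ at $\beta=2$. Therefore $q(s)\le-\frac\alpha2\|d\|^2\le-t$, and the right side of~\eqref{eq:key} is at most $-t+\frac t3=-\frac23\tau$. In the original units, the two decreases are $c_{\rm nc}\eps^{3/2}$ and $c_{\rm sol}\eps^{3/2}$.

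\emph{Termination.} At either exit we have~\eqref{eq:Q}, $t\le2$ and $\|g+Qs\|\le4+2\hat\mu$. The last bound follows from $\|g\|\le1$ if $s=0$ and from~\eqref{eq:res} if $s=d$. Now~\eqref{eq:R} gives
\[
\|\nabla f(x+s)\|\le4+2\hat\mu+\omega'(2)=\tfrac{58}9+2\hat\mu,\qquad
\lambda_{\min}(\nabla^2f(x+s))\ge-\tfrac32-\omega''(2)=-\tfrac{32}9 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let $\eps>0$. Under Assumptions~\ref{as:f}--\ref{as:eig}, Algorithm~\ref{alg} returns a point satisfying~\eqref{eq:out} within
\[
\overline K=\left\lceil\frac{f(x_0)-f_*}{\min\{c_{\rm nc},c_{\rm sol}\}}\,\eps^{-3/2}\right\rceil+1
\]
iterations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $\overline K$ iterations without termination would lower $f$ by at least $\overline Kc\,\eps^{3/2}>f(x_0)-f_*$, which is impossible. The same lemma gives~\eqref{eq:out}.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains~\cite[Theorem~5]{Zhu25}. That statement has the same $c_{\rm nc}$ and has $\frac5{18}$ in place of the factor $\frac23$ in $c_{\rm sol}$, so its iteration bound is at least $\overline K$. The two bounds agree unless $\eta/L_h$ is very large. The bounded level set, the Lipschitz gradient and the smallness of $\eps$ assumed there are not needed.
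\end{remark}

\begin{remark}
Treating both steps through~\eqref{eq:key} loses nothing in $c_{\rm nc}$, which is the best possible one-step constant. In the scaled units, take $n=1$, $\zeta>0$ and
\[
f(x)=\tfrac13x-\big(\tfrac{17}{36}+\tfrac\zeta2\big)x^2+\tfrac16|x|^3,\qquad
x_0=g_0=0,\quad Q_0=-1-\zeta,\quad \hat p_0=-1 .
\]
The first iteration is accurate and moves to $x_1=\frac{17}{12}$. Its decrease tends to $\frac{17}{10368}$ as $\zeta\to0$.
\end{remark}

The proof of the main theorem is complete, and we turn to its consequences. As in~\cite{Zhu25}, operations are counted with two standard estimates.

\begin{itemize}
\item[(L)] \emph{Lanczos method} (\cite{KW92}, in the form of~\cite[Lemma~2]{ROW20}). Let $Q$ be symmetric with $\|Q\|\le M$, and let $p\in(0,1)$. From a uniformly random unit vector,
\[
\min\Big\{n,\ 1+\Big\lceil\tfrac12\sqrt{M/\eps_h}\,\ln(2.75\,n/p^2)\Big\rceil\Big\}
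\]
iterations produce a unit vector $\hat p$ with $\hat p^\top Q\hat p\le\lambda_{\min}(Q)+\frac12\eps_h$, with probability at least $1-p$.
\item[(C)] \emph{CG method}~\cite[Section~5.1]{NW06}. If $H\succ0$ has condition number at most $\kappa$, then $j$ steps multiply the $H$-norm of the error by at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j$. From a zero start, the residual $r=Hd+g$ thus satisfies $\|r\|\le2\sqrt\kappa\,e^{-2j/\sqrt\kappa}\|g\|$.
\end{itemize}

The order bounds below are for $\eps\to0$ with the problem constants and $\hat\mu,\eta$ fixed. The symbol $\Ot$ hides logarithms of $n$, of $1/\eps$ and of the inverse failure probability.

\begin{corollary}\label{co:op}
Let Assumptions~\ref{as:f} and~\ref{as:gq} hold, let $\|\nabla^2f(x_k)\|\le L_g$ for all $k$, and let $\delta\in(0,1)$. Compute $\hat p_k$ by {\rm(L)} with $M=L_g+\eps_h/18$ and $p=\delta/((k+1)(k+2))$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a point satisfying~\eqref{eq:out} using $\Ot(\eps^{-3/2}\min\{n,\eps^{-1/4}\})$ approximate gradients and Hessian-vector products.
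\end{corollary}

\begin{proof}
The failure probabilities sum to $\delta$. With probability at least $1-\delta$, all iterations are therefore accurate and Theorem~\ref{th:main} applies. Whenever CG is called, \eqref{eq:Q} places the spectrum of $Q_k+2\eps_hI$ in $[\frac12\eps_h,\frac\kappa2\eps_h]$, where $\kappa=4+2M/\eps_h$. Since $\|g_k\|\le\frac\kappa2\eps_h\|d\|+\|r\|$, the test~\eqref{eq:res} is passed once $\|r\|\le\frac{2\hat\mu}{\kappa+2\hat\mu}\|g_k\|$. By (C), this takes at most
\[
\min\Big\{n,\ \Big\lceil\tfrac12\sqrt\kappa\,\ln\big(\sqrt\kappa(\kappa+2\hat\mu)/\hat\mu\big)\Big\rceil\Big\}
\]
steps. Together with (L), each of the at most $\overline K$ iterations uses one gradient and $\Ot(\min\{n,\eps^{-1/4}\})$ products.
\end{proof}

\subsection{Finite-sum optimization}\label{sec:fs}

For Problem~\eqref{eq:fs}, let $g_k$ and $Q_k$ be the averages of $\nabla f_i(x_k)$ and $\nabla^2f_i(x_k)$ over index sets $\mathcal S_{g,k}$ and $\mathcal S_{h,k}$. Each set is drawn afresh, uniformly and without replacement. The next assumption is implied by the hypotheses of~\cite[Theorem~7]{Zhu25}.

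\begin{assumption}\label{as:fs}
We have $f\in C^2(\mathbb R^n)$ and $f\ge f_*>-\infty$. Let $\mathcal L=\{x: f(x)\le f(x_0)\}$ and $\Omega=\{x:\operatorname{dist}(x,\mathcal L)<\bar\epsilon_0\}$ for some $\bar\epsilon_0>0$. On $\Omega$, the Hessian of $f$ is $L_h$-Lipschitz, and every $f_i$ is $C^2$ with $\|\nabla f_i\|\le U_g$ and $\|\nabla^2f_i\|\le U_h$, where $U_g,U_h>0$.
\end{assumption}

The sampling errors are controlled by the following inequality.

\begin{itemize}
\item[(B)] \emph{Operator Bernstein inequality}~\cite[Theorem~1]{GN10}. Let $A_1,\dots,A_m$ be symmetric $\nu\times\nu$ matrices with mean $\bar A$. Suppose that $\|A_i-\bar A\|\le b$ and $\|\frac1m\sum_i(A_i-\bar A)^2\|\le v^2$. For $0<a\le2v^2/b$, the mean of $N$ of them, sampled without replacement, differs from $\bar A$ in norm by more than $a$ with probability at most $2\nu\exp(-Na^2/(4v^2))$.
\end{itemize}

\begin{theorem}\label{th:fs}
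Let Assumption~\ref{as:fs} hold and let $0<\eps<\min\{3U_g,L_h\bar\epsilon_0^2/4\}$. Choose positive numbers with $\sum_{k\ge0}(p_{g,k}+p_{h,k}+p_{\lambda,k})\le\delta<1$, and take
\[
|\mathcal S_{g,k}|=\min\Big\{m,\Big\lceil\frac{36U_g^2}{\eps^2}\ln\frac{2(n+1)}{p_{g,k}}\Big\rceil\Big\},\qquad
|\mathcal S_{h,k}|=\min\Big\{m,\Big\lceil\frac{5184U_h^2}{L_h\eps}\ln\frac{2n}{p_{h,k}}\Big\rceil\Big\}.
\]
Suppose that, conditionally on the past and on $g_k,Q_k$, Assumption~\ref{as:eig} fails at iteration $k$ with probability at most $p_{\lambda,k}$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a point satisfying~\eqref{eq:out} within $\overline K$ iterations.
\end{theorem}

\begin{proof}
Every step has length at most $2\ell<\bar\epsilon_0$, so a step from $\mathcal L$ stays in $\Omega$. As long as the iterations are accurate, Lemma~\ref{lem:step} therefore applies and keeps the iterates in $\mathcal L$ until termination. If all are accurate, Theorem~\ref{th:main} gives the conclusion. By the union bound, it suffices to show that iteration $k$ is the first inaccurate one with probability at most $p_{g,k}+p_{h,k}+p_{\lambda,k}$.

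Condition on a past that reaches iteration $k$ through accurate iterations, so that $x_k\in\mathcal L$. A full sample has no error. For a smaller gradient sample, apply (B) to
\[
A_i=\begin{pmatrix}0&\nabla f_i(x_k)^\top\\ \nabla f_i(x_k)&0\end{pmatrix},
\qquad b=2U_g,\quad v=U_g,\quad a=\eps/3 .
\]
This embedding of vectors preserves norms, and $v$ is admissible because $\frac1m\sum_i(A_i-\bar A)^2\preceq\frac1m\sum_iA_i^2\preceq U_g^2I$. The failure probability is at most $p_{g,k}$. For the Hessian sample, take $A_i=\nabla^2f_i(x_k)$, $b=v=2U_h$ and $a=\eps_h/18$. Failure is impossible if $a>b$, and otherwise (B) bounds its probability by $p_{h,k}$. Adding $p_{\lambda,k}$ finishes the proof.
\end{proof}

\begin{corollary}\label{co:fs}
In Theorem~\ref{th:fs}, take $p_{g,k}=p_{h,k}=p_{\lambda,k}=\delta/(3(k+1)(k+2))$ and compute $\hat p_k$ by {\rm(L)} with $M=U_h$ and $p=p_{\lambda,k}$. With probability at least $1-\delta$, a point satisfying~\eqref{eq:out} is returned after
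\[
\Ot\big(\eps^{-3/2}\min\{m,\eps^{-2}\}\big)
\quad\text{and}\quad
\Ot\big(\eps^{-3/2}\min\{m,\eps^{-1}\}\min\{n,\eps^{-1/4}\}\big)
\]
component gradients and component Hessian-vector products, respectively. Their sum is $\Ot(\eps^{-7/2})$.
\end{corollary}

\begin{proof}
On the event that all iterations are accurate, there are at most $\overline K$ of them. Each uses $|\mathcal S_{g,k}|=\Ot(\min\{m,\eps^{-2}\})$ component gradients. Since $\|Q_k\|\le U_h$, the count in Corollary~\ref{co:op} gives $\Ot(\min\{n,\eps^{-1/4}\})$ products with $Q_k$ per iteration. Each of these costs $|\mathcal S_{h,k}|=\Ot(\min\{m,\eps^{-1}\})$ component products.
\end{proof}

\section{Conclusions}\label{sec:con}

The iteration bound for OFF-RN2CM follows from one remainder estimate and one auxiliary quadratic. Smoothness and derivative errors enter only through~\eqref{eq:R}, and the nonterminal steps enter only through their lengths and their values of $q$. The proof therefore also covers other ways of computing these steps. In the scaled units, any step of length $\frac{17}{12}$ with $q(s)\le0$, or of length $\tau$ with $q(s)\le-\tau$, gives the same guarantee.

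\end{document}
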